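# A Near-Cubic Barrier for AltLoRA: Worst-Case Conditioning of Convexified Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

AltLoRA fine-tunes a model by alternating projected steps on the two LoRA factors. Its convergence analysis treats a convexified two-layer ReLU network with one adapter per activation pattern, and asserts a linear rate free of the condition number of the data. We ask how fast such a rate can be. The governing quantity is the condition number $\kappa$ of the kernel summed over all patterns.

For $n$ unit vectors in general position in $\mathbb R^d$, we show that the worst $\kappa$ is $\Theta(n^2/d)$. Our main result is that degenerate data are polynomially harder. For each fixed $d\ge3$ we construct unit vectors, no two parallel, with $\kappa=\Omega(n^{3-2/d})$. We also prove that $\kappa=O(n^3)$ for all such data. Thus 3 is the smallest exponent that is valid in every fixed dimension.

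On the constructed data, AltLoRA needs $\Omega(n^{3-2/d})$ steps, at any rank and momentum, if its step size is at most $3/2$ times the inverse smoothness constant. With the standard initialization, damping, no momentum and $d\ge8$, the bound holds with high probability for every constant step size that keeps the loss at or below its initial value. Conversely, this version of AltLoRA converges with high probability in $O(n^3\log(1/\epsilon))$ steps once the number of patterns exceeds a constant times $n^3\log n$.

## 1 Introduction

Low-Rank Adaptation (LoRA [1]) trains a product $BA$ of two thin matrices in place of a full weight update. AltLoRA, due to Yu, Wang, Chen and Xue [2], updates the factors in turn and preconditions each by the Gram matrix of the other. Every step then moves the weights along a projection of the full gradient.

Following Zhang and Pilanci [3], Yu et al. analyze convergence on a convex reformulation of two-layer ReLU networks [4, 5]. This model has one weight block for each of the $P$ activation patterns of the data. Their Theorem 7 states a linear rate independent of the condition number of the data, under restricted isometry (RIP) and incoherence assumptions on the blocks.

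These assumptions fit the model poorly, because neighboring patterns differ in a single example. As we show in Section 2, the stated rate is at most $1/(P-1)$ whenever they hold, and $P$ is typically of order $n^{d-1}$. This leaves open how good a data-independent rate can be.

We study the question through the condition number $\kappa$ of the model's kernel, with no separation assumption on the data. Table 1 summarizes the answer.

**Table 1: Comparison with existing work.** The first row is the inverse of the rate stated in [2]. The other rows bound the worst-case $\kappa$ for unit-norm data.

| Analysis | Data | Upper bound | Lower bound |
|---|---|---|---|
| AltLoRA [2] | RIP and incoherence | no better than $P-1$ | none |
| Theorem 4 | general position | $O(n^2/d)$ | $\Omega(n^2/d)$ |
| Corollary 1 | no two parallel, fixed $d$ | $O(n^3)$ | $\Omega(n^{3-2/d})$ |

The paper makes three contributions.

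- We construct data with $\kappa=\Omega(n^{3-2/d})$. The obstruction is combinatorial: an arbitrarily small generic perturbation brings $\kappa$ down to $O(n^2)$.
- We prove $\kappa=O(n^3)$ in every fixed dimension for all unit-norm data without parallel rows. In general position we find the worst case up to an absolute constant, and exactly when $n$ is even and $d$ is odd.
- We turn these bounds into iteration bounds for AltLoRA, under the step-size and initialization conditions of Section 4.3.

## 2 Preliminary

Let $X\in\mathbb R^{n\times d}$ have unit rows $x_1,\dots,x_n$, no two parallel, with $n>d\ge2$. The hyperplanes $H_a=x_a^\perp$ cut $\mathbb R^d$ into $P$ open regions. We identify each region with its sign vector $T\in\{\pm1\}^n$ and write $\mathcal T$ for the set of these vectors. Each region gives one activation pattern $D_i=\frac12(I+\operatorname{diag}T)$. Patterns arising only from ties $x_a^\top u=0$ are not counted.

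After the pretrained weights are absorbed into $Y\in\mathbb R^{n\times c}$, the tuning problem of [2] is to minimize
$$
L=\tfrac12\|R\|_F^2,\qquad R=\sum_{i=1}^P D_iXW_i-Y,\qquad W_i=B_iA_i,
$$
over $B_i\in\mathbb R^{d\times r}$ and $A_i\in\mathbb R^{r\times c}$. Define
$$
K=\sum_{i=1}^PD_iXX^\top D_i,\qquad \mu=\lambda_{\min}(K),\qquad\Lambda=\lambda_{\max}(K),\qquad\kappa=\Lambda/\mu .
$$
The loss is $\Lambda$-smooth in $W=(W_i)$, with gradient blocks $G_i=X^\top D_iR$.

We take scaling factor one, no weight decay and zero initial momentum. With damping $\lambda\ge0$ and no momentum, AltLoRA alternates
$$
A_i\leftarrow A_i-\eta(B_i^\top B_i+\lambda I)^{-1}B_i^\top G_i,\qquad
B_i\leftarrow B_i-\eta G_iA_i^\top(A_iA_i^\top+\lambda I)^{-1},
$$
recomputing $G_i$ before each step. Pseudoinverses are used if $\lambda=0$.

Put $\Pi(M)=M(M^\top M+\lambda I)^{-1}M^\top$. With the aligned momentum of [2, Algorithm 1] and coefficient $\beta\in[0,1)$, step $k$ changes $W$ by
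$$
\Delta_k=\Pi_k\big(\beta\Delta_{k-2}-\eta(1-\beta)\nabla_WL\big),\qquad\Delta_{-1}=\Delta_{-2}=0. \tag{1}
$$
Here $\Pi_k$ multiplies block $i$ by $\Pi(B_i)$ on the left or by $\Pi(A_i^\top)$ on the right, so $0\preceq\Pi_k\preceq I$. We write $R_k$ for the residual after $k$ steps.

The rate stated in [2, Theorem 7] is
$$
\eta_c=2P(1-\delta)\Big(\eta-\tfrac{\eta^2}{2}\big(1+\delta+\tfrac1P\big)\Big)\le P\,\frac{1-\delta}{1+\delta}.
$$
It assumes that each $D_iX$ has RIP constant $\delta$, and that $\|X^\top D_iD_jX\|\le\frac{1+\delta}{P(P-1)}$ for $i\ne j$. Two neighboring patterns, suitably ordered, satisfy $D_iD_j=D_i$. Hence $1-\delta\le\frac{1+\delta}{P(P-1)}$, and therefore $\eta_c\le1/(P-1)$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\odot$ for the entrywise product. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $d$. We fix orthonormal eigenvectors $v_{\min},v_{\max}$ of $K$ for $\mu,\Lambda$, and a unit vector $y\in\mathbb R^c$.

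## 3 Methodology

### 3.1 Reducing the Kernel to Sign Vectors

Consider the quadratic form
$$
Q(v)=\sum_{T\in\mathcal T}\langle T,v\rangle^2 .
$$
It depends only on which patterns occur, and it controls the worst case of $K$.

**Lemma 1.**

(a) If $\alpha\|v\|_2^2\le Q(v)\le\alpha'\|v\|_2^2$ for all $v$, then $\mu\ge\alpha/4$ and $\Lambda\le(Pn+\alpha')/4$.

(b) Fix $T^\circ\in\mathcal T$. Sign changes, invertible linear maps and normalization of the rows produce data whose kernels converge to the form
$$
\tfrac14\big(P\langle T^\circ,v\rangle^2+Q(v)\big),
$$
up to signs of the coordinates.

### 3.2 A Sum of Squares over Flats

A *flat* is an intersection of some of the $H_a$, with $\mathbb R^d$ included. For $I\subseteq[n]$, write $F_I=\bigcap_{i\in I}H_i$.

Call $I$ an *NBC set* (a set with no broken circuit) if
$$
x_j\notin\operatorname{span}\{x_i:i\in I,\ i>j\}\quad\text{for every }j\in[n].
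$$
The *weight* $w(F)$ of a flat is the number of NBC sets $I$ with $F_I=F$.

On a flat $F$, the functionals $x_a$ that do not vanish fall into classes of proportional functionals. Choose a representative of each class $C$, and let $s_a=\pm1$ be the sign of the ratio of $x_a|_F$ to it. Define the vector $v^F$, indexed by classes, by
$$
v^F_C=\sum_{a\in C}s_av_a .
$$

**Theorem 1.** For every $v\in\mathbb R^n$,
$$
Q(v)=2\sum_Fw(F)\,\|v^F\|_2^2 .
$$

The term $F=\mathbb R^d$ gives $Q(v)\ge2\|v\|_2^2$, so $K$ is positive definite. In general position, every class on a flat of dimension at least two is a singleton, and nothing cancels in $v^F$. Degenerate data allow cancellation, which the next construction exploits.

### 3.3 The Hard Instance

Let $q=d-1$ and $N=\lceil n^{1-2/d}\rceil$, with $n$ large. In coordinates $(u_0,u_1,\dots,u_q)$, take the following hyperplanes:

1. the hyperplane $u_0=0$;
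2. a fine grid $u_j=gu_0$, for $j\in[q]$ and $g\in\Gamma_j$;
3. coarse hyperplanes $\sum_{j\in J}u_j=(k-\frac12)u_0$, for $\emptyset\ne J\subseteq[q]$ and $k\in[N]$.

The sets $\Gamma_j\subset(0,\frac1{2q})$ each have at least $n/(2q)$ elements, and are chosen so that there are $n$ hyperplanes in total.

**Theorem 2.** This arrangement has $P\gtrsim n^{d-1}$ regions. There are a vector $v$ with $\|v\|_2\ge\frac12$ and a region $T^\circ$ such that
$$
\langle T^\circ,v\rangle=0,\qquad Q(v)\lesssim P\,n^{-2+2/d}.
$$

The vector $v$ represents a mixed difference of a staircase function. This function vanishes inside the grid, where most regions lie. It is $O(1/N)$ whenever at least one coordinate lies in the range of the grid. Its coefficient on the first hyperplane nevertheless has magnitude $\frac12$.

## 4 Theoretical Analysis

### 4.1 Arbitrary Data

The following inequality limits how much cancellation any real arrangement can produce.

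**Theorem 3.** For any $n$ nonzero, pairwise non-parallel vectors in $\mathbb R^d$ and every $v\in\mathbb R^n$,
$$
Q(v)\gtrsim\frac{P}{n^2}\,\|v\|_1^2 .
$$

**Corollary 1.** Every data set of Section 2 satisfies $\mu\gtrsim P/n^2$ and $\kappa\lesssim n^3$. For each $d\ge2$ and all large $n$, some such data set has
$$
P\gtrsim n^{d-1}\qquad\text{and}\qquad\kappa\gtrsim n^{3-2/d}.
$$

In particular, no exponent $a<3$ gives a bound $\kappa\le C_dn^a$ for every $d$, whatever the constants $C_d$.

### 4.2 Data in General Position

Suppose that every $d$ rows are linearly independent. Then $P=P_d$, where
$$
P_k=2\sum_{j<k}\binom{n-1}{j}
$$
is Cover's count [6].

**Theorem 4.** In general position,
$$
P_{d-1}\|v\|_2^2\le Q(v)\le P_{d+1}\|v\|_2^2,\qquad
\kappa\le\kappa^*:=\frac{nP_d+P_{d+1}}{P_{d-1}} .
$$
The supremum of $\kappa$ over such data is at least $\frac{d(d-1)}{(d+1)^2}\kappa^*$. It equals $\kappa^*$ when $n$ is even and $d$ is odd. Moreover,
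$$
\frac{n^2}{2(d-1)}\le\kappa^*\le\frac{(d+1)n^2}{d(d-1)}.
$$

### 4.3 Convergence Analysis

The first lower bound covers every rank and includes AltLoRA's momentum.

**Theorem 5.** Take any initial factors, any $\lambda\ge0$, any $\beta\in[0,1)$ and $0<\eta\le3/(2\Lambda)$. Choose $Y$ so that $R_0=v_{\min}y^\top$. Then
$$
\|R_k\|_F\ge1-\sqrt{3k/\kappa}.
$$
In particular, halving the residual takes at least $\kappa/12$ steps.

An upper bound must restrict the initialization. For example, if $B_i^\top x_1=0$ and $A_iy=0$ for all $i$, and $R=e_1y^\top$, then both updates vanish.

We therefore use the *standard initialization*: $B_i=0$, and all entries of the $A_i$ are independent $\mathcal N(0,\sigma^2)$. By rotational invariance, $\mathbb E\,\Pi(A_i^\top)=\gamma I$ for some $\gamma>0$ depending only on $r,c,\sigma,\lambda$.

**Theorem 6.** Use the standard initialization, with $\lambda>0$ and $\beta=0$. Let $\xi\in(0,1)$ and $\rho=\log(2nc/\xi)$. Each of the following statements holds with probability at least $1-\xi$.

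(a) Suppose that $\mu\ge\max\{48n\rho/\gamma,\ 8\sqrt n\|Y\|_F/(\lambda\gamma^2)\}$, and set $\eta=2/(3\gamma\Lambda)$. Then, for all $t$,
$$
\|R_{2t}\|_F\le\Big(1-\frac1{3\kappa}\Big)^t\|Y\|_F .
$$

(b) Let $\kappa\ge16$, $0<\epsilon<\frac13$ and $Y=(v_{\min}+v_{\max})y^\top/\sqrt2$. Suppose that
$$
\mu\ge\frac{n\kappa}{\epsilon^2}\Big(\frac{27\rho}{\gamma}+\frac1{\lambda\gamma^2}\Big).
$$
Then, simultaneously for all $\eta>0$, any run with $\|R_k\|_F\le1$ for $k\le2t$ and $\|R_{2t}\|_F\le\epsilon$ satisfies
$$
t\ge\frac\kappa{16}\log\frac1{3\epsilon}.
$$

When the initial products are zero, the targets in both lower bounds have the form $zy^\top$. They are fitted exactly by the rank-one adapters $W_i=X^\top D_iK^{-1}zy^\top$.

Now fix $d,r,c,\sigma,\lambda,\xi$ and apply Corollary 1.

- **Upper bound.** Let $\|Y\|_F\le\sqrt n$ and $P\ge Cn^3\log n$, for a large enough constant $C$. Theorem 6(a) gives relative accuracy $\epsilon$ in $O(n^3\log(1/\epsilon))$ steps.
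- **Lower bound with momentum.** On the hard instance, Theorem 5 gives $\Omega(n^{3-2/d})$ steps.
- **Lower bound without a cap on the step size.** The hard instance has $\mu\gtrsim n^{d-3}$ and $n\kappa\lesssim n^4$. So Theorem 6(b) applies for $d\ge8$, fixed $\epsilon$ and large $n$. It gives $\Omega(n^{3-2/d}\log\frac1{3\epsilon})$ steps.

## 5 Conclusion

For unit-norm data without parallel rows, the conditioning of the convexified ReLU problem is bounded independently of the geometry of the data. In fixed dimension the worst case is quadratic in $n$ under general position, and lies between $n^{3-2/d}$ and $n^3$ without it. AltLoRA inherits these bounds under the conditions of Section 4.3.

The exact exponent for fixed $d\ge3$ remains open, as does the best dependence on $d$ in Theorem 3. Theorem 6 concerns a regime in which each adapter moves little. Our lower bounds do not cover AltLoRA+, step-size schedules, or momentum with $\eta>3/(2\Lambda)$.

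## Appendix A: Related Work

**Convexified ReLU networks.** The model comes from [4, 5], and its LoRA version from [3]. The analyses in [2, 3] assume nearly isometric, nearly orthogonal blocks. We know of no earlier published polynomial bound on $\kappa$ with an exponent independent of $d$, nor of a separation between generic and degenerate data.

**Kernel eigenvalues.** Weighting each pattern by its Gaussian probability gives the neural tangent kernel [7]. Its smallest eigenvalue tends to zero as two examples approach each other, so bounds such as [8] depend on separation. The kernel $K$ weights all patterns equally. Karhadkar et al. [9] also count patterns equally, and study the rank of the Jacobian.

**Hyperplane arrangements.** Theorem 1 applies Zaslavsky's region count [10] to quadrants. In general position it is a second-moment relation of the same kind as the Dehn–Sommerville relations for levels, due to Mulmuley and to Linhart, Yang and Philipp (see [12]). Theorem 3 uses the incidence theorems [13, 14] and sampling in the style of [15].

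**Lazy training.** The proof of Theorem 6 follows the standard argument that a kernel concentrates at initialization and then changes little [16]. Its new input is the spectral information.

## Appendix B: Proofs and Details for Section 3

### B.1 Proof of Lemma 1

Since $\mathcal T=-\mathcal T$, the cross terms cancel and
$$
4v^\top Kv=\sum_T\|X^\top v+X^\top(T\odot v)\|_2^2
=P\|X^\top v\|_2^2+\sum_{j=1}^dQ(v\odot Xe_j).
$$
Unit rows give $\sum_j\|v\odot Xe_j\|_2^2=\|v\|_2^2$ and $\|X\|^2\le n$. This proves (a).

For (b), take a unit vector $z$ in the region $T^\circ$. Replace $x_a$ by $T^\circ_ax_a$, so that $x_a^\top z>0$ for all $a$. Apply the map $zz^\top+\tau(I-zz^\top)$ with $\tau>0$, and normalize. The patterns do not depend on $\tau$, and every row tends to $z$ as $\tau\to0$. The identity above then gives the stated limit, after the substitution $v\mapsto T^\circ\odot v$. ∎

### B.2 Proof of Theorem 1

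We use the following classical facts [11, §7.4].

- NBC sets are independent, and their subsets are NBC.
- The weight $w(F)$ is the absolute value of the Möbius function at $F$. It is therefore unchanged by reordering or repeating hyperplanes.
- Every NBC set $J$ with $F_J\supseteq F$ extends to an NBC set $I$ with $F_I=F$.

The last fact gives
$$
\#\{J\text{ NBC}:F_J\supseteq F\}\le2^dw(F). \tag{2}
$$

**Lemma 2** (Zaslavsky [10]). The number of regions meeting an open convex set $\Omega$ is $\sum_{F\cap\Omega\ne\emptyset}w(F)$.

*Proof.* We induct on $n$, allowing repeated and zero functionals. The case $n=0$ is immediate. If some functional is zero, there are no regions and no NBC sets.

Otherwise, adding $H_n$ increases the number of regions meeting $\Omega$ by the number of induced regions meeting $\Omega\cap H_n$. The NBC sets avoiding $n$ are those of the first $n-1$ functionals. The NBC sets containing $n$ correspond to the NBC sets of the restrictions to $H_n$. So both sides satisfy the same recursion. ∎

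*Proof of Theorem 1.* Fix $a,b\in[n]$. Apply Lemma 2 to the four sets $\{u:s\,x_a^\top u>0,\ s'x_b^\top u>0\}$, where $s,s'=\pm1$. Adding the counts with signs $ss'$ gives $\sum_TT_aT_b$.

A flat $F$ contributes to this sum as follows.

- If $x_a$ or $x_b$ vanishes on $F$, it meets none of the four sets.
- If they are independent on $F$, it meets all four and contributes zero.
- If they lie in one class on $F$, it meets exactly the two sets with $ss'=s_as_b$, and contributes $2w(F)s_as_b$.

Multiply by $v_av_b$ and sum over $a,b$. ∎

### B.3 Proof of Theorem 2

By symmetry it suffices to count regions in the chart $u_0=1$. The grid alone gives $P\ge\prod_j|\Gamma_j|\gtrsim n^q$. Define
$$
\varphi(s)=\frac1N\#\{k\in[N]:s>k-\tfrac12\},\qquad
f(u)=\sum_{J\subseteq[q]}(-1)^{|J|}\varphi\Big(\sum_{j\in J}u_j\Big).
$$
Away from its jumps, $\varphi(s)=\frac12+\frac1{2N}\sum_k\operatorname{sign}(s-k+\frac12)$. The term $J=\emptyset$ of $f$ is zero.

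Hence $f=\langle T,v\rangle$ on each region $T$, where $v$ has entry

- $-\frac12$ on the hyperplane $u_0=0$;
- $(-1)^{|J|}/(2N)$ on each coarse hyperplane with index set $J$;
- $0$ on the grid.

In particular, $\|v\|_2\ge\frac12$.

Call coordinate $j$ *small* on a region if $\min\Gamma_j<u_j<\max\Gamma_j$ there. Let $s$ be the number of small coordinates.

**Size of $f$.** We always have $|f|\le2^q$. If coordinate $j$ is small, pair each $J\not\ni j$ with $J\cup\{j\}$. The two arguments of $\varphi$ differ by less than one, so $|f|\le2^q/N$. If $s=q$, every argument is below $\frac12$ and $f=0$. We take $T^\circ$ to be a region with $s=q$.

**Number of regions.** Fix the set of $s$ small coordinates. A region is determined by its position in the grid and by the integers $N\varphi(\sum_{j\in J}u_j)$ for $J\subseteq[q]$. There are at most $2^qn^s$ grid positions.

Setting the small coordinates to zero lowers each of these integers by $0$ or $1$. Afterwards the list of integers takes $\lesssim N^{q-s}$ values, because it is constant on the faces of an arrangement of at most $2^qN$ hyperplanes in $\mathbb R^{q-s}$. So there are $\lesssim n^sN^{q-s}$ regions with $s$ small coordinates.

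Since $N\le n$, these estimates give
$$
Q(v)\lesssim N^q+\sum_{s=1}^{q-1}\frac{n^sN^{q-s}}{N^2}
\lesssim N^q+\frac{n^{q-1}}N\lesssim n^{q-2+2/d}\lesssim P\,n^{-2+2/d}.\qquad∎
$$

## Appendix C: Proofs and Details for Section 4

### C.1 Useful Lemmas

In C.1 and C.2 we pass to the span of the data, and so assume that they span $\mathbb R^d$.

Let $P^p$, $Q^p$ and $w^p$ refer to the arrangement induced on $H_p$, and put $v^p=v^{H_p}$. Note that $P^p$ also counts the pairs of regions that differ exactly in coordinate $p$.

We use two incidence theorems.

**Beck [13].** For each $k\ge2$ there is $b_k>0$ such that any $m$ points in $\mathbb R^k$ either have $b_km$ points on one hyperplane or span at least $b_km^k$ hyperplanes.

**Szemerédi–Trotter [14].** For $n$ points in a real affine space and $k\ge2$, the number of lines containing at least $k$ of the points is $O(n^2/k^3+n/k)$.

Both apply to our vectors, viewed as distinct projective points in a generic affine chart.

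**Lemma 3.** For every $v$, we have $Q(v)\ge\frac1d\sum_pQ^p(v^p)$.

*Proof.* By Theorem 1, it suffices to show that
$$
w(F)\ge\frac1d\sum_{p:F\subseteq H_p}w^p(F).
$$
Order $[n]$ at random. The NBC sets with flat $F$ and last element $p$ are counted by the weight of $F$ in the arrangement induced on $H_p$ by the earlier hyperplanes.

Compute that weight in a fixed reference order. Each of the $w^p(F)$ NBC sets of the full induced arrangement remains NBC if all its members precede $p$. It has at most $d-1$ members, so this happens with probability at least $1/d$. Take expectations and sum over $p$. ∎

**Lemma 4.** Let $d\ge2$, $\varepsilon>0$ and $S\subseteq[n]$ with $|S|\ge\varepsilon n$. There are $\gtrsim P$ disjoint pairs of regions such that each pair differs in exactly one coordinate, and that coordinate belongs to $S$. In particular, $\sum_{p\in S}P^p\gtrsim P$. In this lemma the constants also depend on $\varepsilon$.

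*Proof.* For bounded $n$ one pair suffices, so let $n$ be large.

**Step 1: a nondegenerate part of $S$.** Apply Beck's theorem to $S$. Whenever the first alternative holds, pass to the points on that hyperplane and repeat.

This yields $k\ge1$ and a subset $S'\subseteq S$ spanning a linear subspace $U$ of dimension $k+1$, such that $S'$ spans $\gtrsim n^k$ subspaces of dimension $k$. For $k=1$, this holds because no two vectors are parallel.

Each of these subspaces contains a $(k-1)$-dimensional subspace $V$ spanned by members of $S'$. There are at most $n^{k-1}$ choices of $V$, and each lies in at most $n$ of the subspaces. Hence $\gtrsim n^{k-1}$ choices of $V$ each lie in $\gtrsim n$ of them. Call these $V$ *good*.

**Step 2: many rich planes.** Call a two-dimensional flat *rich* if the hyperplanes of $S$ cut it in $\gtrsim n$ distinct lines, with the constant from Step 1. We claim that
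$$
\sum_{F\text{ rich}}w(F)\gtrsim P/n. \tag{3}
$$

Fix $b\in S'$. By Lemma 2 applied to $\{u:x_b^\top u>0\}$, exactly $P/2$ NBC sets have a span that avoids $x_b$. Such a span meets $U$ in dimension at most $k$. Deleting at most $k$ elements therefore leaves an NBC set $J$ whose span meets $U$ only in $0$. There are at least $P/(2(n+1)^k)$ such sets $J$.

For each $J$, extend its span by data vectors to a complement $U'$ of $U$. As $V$ ranges over the good subspaces, the flats $(U'\oplus V)^\perp$ are distinct, two-dimensional, rich and contained in $F_J$.

This gives $\gtrsim P/n$ pairs $(J,F)$ with $F$ rich and $F\subseteq F_J$. Inequality (2) now proves (3).

**Step 3: sampling.** Choose an affine chart that meets every one-dimensional flat. Choose a linear height function taking distinct values at the resulting points.

In the chart, a rich flat $F$ is a line that $S$ crosses at $\gtrsim n$ points. Consider the closed segments between consecutive crossing points. A hyperplane not containing $F$ crosses at most two of these segments. So $\gtrsim n$ of them are each crossed by at most $M$ hyperplanes, for a constant $M$.

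For each such segment $[z,z']$, with $z$ the lower end, fix a hyperplane $b$ crossing at $z$ and a hyperplane $b'\in S$ crossing at $z'$. By (3), there are $\gtrsim P$ triples $(F,[z,z'],I)$ in which $I$ is NBC and $F_I=F$.

Let $Z\subseteq[n]$ contain each index independently with probability $\frac12$. A triple *survives* if $I\cup\{b\}\subseteq Z$ and no other hyperplane crossing the segment belongs to $Z$. This has probability at least $2^{-d-M}$. Fix $Z$ for which $\gtrsim P$ triples survive.

**Step 4: many regions of $Z$ are cut by $S$.** Suppose that $(F,[z,z'])$ has $m\ge1$ surviving sets $I$. The hyperplanes of $Z$ through $z$ are $H_b$ and those containing $F$.

Near $z$, a region of $Z$ is therefore the product of a half-line along $F$ and a cone in $H_b$. These cones are the regions of an arrangement centered at $z$, whose center has weight at least $m$.

By Lemma 2, at least $m$ of the cones miss the open half-space of points lower than $z$. Pair each of them with the upward half-line. This gives $m$ regions of $Z$ whose closures attain their minimum height at $z$.

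Each of these closures contains $[z,z']$ and a short continuation beyond $z'$. So $H_{b'}$ cuts all $m$ regions.

A region obtained in this way determines $z$ through its minimum height. Given $z$, the flat $F$ and the segment are determined by $b$. Removing $b$ lowers the rank of the hyperplanes of $Z$ through $z$, so there are at most $d$ choices of $b$. Thus $\gtrsim P$ distinct regions of $Z$ are cut by hyperplanes of $S$.

In each of these regions, take a generic point of a cutting hyperplane from $S$. The two regions of the full arrangement adjacent to that point differ only in the corresponding coordinate. Pairs lying in different regions of $Z$ are disjoint. ∎

### C.2 Proof of Theorem 3 and Corollary 1

Normalize $\|v\|_1=1$. Theorem 1 gives $Q(v)\ge2/n$. This settles $d\le2$, where $P=2n$. It also settles bounded $n$, since $P\le2^n$.

Now let $d\ge3$ and let $n$ be large. We induct on $d$. Lemma 3 and the induction hypothesis give
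$$
Q(v)\gtrsim n^{-2}\sum_pP^p\|v^p\|_1^2 .
$$
It is therefore enough to find a set $S$ with
$$
\|v^p\|_1\ge\tfrac15\ \text{ for all }p\in S,\qquad\sum_{p\in S}P^p\gtrsim P. \tag{4}
$$

A *line* $\ell$ will mean the set of indices whose vectors lie in the span of two given data vectors. The classes on $H_p$ are exactly the sets $\ell\setminus\{p\}$ with $p\in\ell$.

Let $\varepsilon\le1/20$ be a small absolute constant, fixed below. Call $a$ *heavy* if $|v_a|\ge\varepsilon/n$.

**Case 1: at least $\varepsilon n$ indices are heavy.** Apply Lemma 4 to the heavy indices. On each resulting pair, the values of $\langle T,v\rangle$ differ by at least $2\varepsilon/n$. So the pair contributes at least $2\varepsilon^2/n^2$ to $Q(v)$. This gives $Q(v)\gtrsim P/n^2$ directly.

**Case 2: some line has $\sum_{a\in\ell}|v_a|\ge\frac35$.** For $p\notin\ell$, the members of $\ell$ lie in distinct classes on $H_p$. Hence $\|v^p\|_1\ge\frac35-\frac25$.

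The facet normals of any region span $\mathbb R^d$, and $d\ge3$. So every region has a facet on some $H_p$ with $p\notin\ell$. It follows that $\sum_{p\notin\ell}P^p\ge P/2$, and (4) holds.

**Case 3: neither of the above.** Put $\omega_a=|v_a|$ for heavy $a$, and $\omega_a=0$ otherwise. The discarded entries have total mass at most $\varepsilon$. For a line $\ell$, define
$$
\omega(\ell)=\sum_{a\in\ell}\omega_a,\qquad e_\ell=\omega(\ell)-\max_{a\in\ell}\omega_a .
$$
Two indices lie on exactly one line, so
$$
\sum_\ell e_\ell^2\le\sum_\ell\sum_{a\in\ell}\omega_a\big(\omega(\ell)-\omega_a\big)=\sum_{a\ne b}\omega_a\omega_b\le1. \tag{5}
$$

Call a line *long* if $|\ell|>\varepsilon n$. Let $\mathcal L$ be the set of lines that are not long and have $e_\ell>0$. Each of them contains two heavy indices, so $|\mathcal L|\le\varepsilon^2n^2$.

We bound $\sum_{\ell\in\mathcal L}|\ell|^2$. Lines with $|\ell|\le\varepsilon^{-1/2}$ contribute at most $\varepsilon n^2$. By Szemerédi–Trotter, lines with size in $[k,2k]$ contribute $O(n^2/k+nk)$. Summing over dyadic $k$ between $\varepsilon^{-1/2}$ and $\varepsilon n$ gives
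$$
\sum_{\ell\in\mathcal L}|\ell|^2=O(\sqrt\varepsilon\,n^2).
$$
By Cauchy–Schwarz and (5), a sufficiently small absolute $\varepsilon$ ensures
$$
\sum_p\ \sum_{\ell\in\mathcal L,\ \ell\ni p}e_\ell=\sum_{\ell\in\mathcal L}|\ell|\,e_\ell\le\frac n{200}.
$$
So the inner sum exceeds $\frac1{20}$ for at most $n/10$ indices $p$.

Szemerédi–Trotter also shows that there are $O(1)$ long lines. Only $O(1)$ indices therefore lie on two of them.

Let $S$ consist of the indices that are not heavy, lie on at most one long line, and have inner sum at most $\frac1{20}$. For large $n$, we have $|S|\ge n/2$.

Fix $p\in S$. On each line $\ell\ni p$, the signed sum of the heavy entries has absolute value at least $\omega(\ell)-2e_\ell$. We ignore the possible long line through $p$, whose mass is below $\frac35$. Accounting for the discarded entries,
$$
\|v^p\|_1\ge(1-\varepsilon)-\tfrac35-\tfrac1{10}-\varepsilon\ge\tfrac15 .
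$$
Lemma 4 supplies the second half of (4). This proves Theorem 3. ∎

*Proof of Corollary 1.* We have $\|v\|_1\ge\|v\|_2$ and $Q(v)\le Pn\|v\|_2^2$. Theorem 3 and Lemma 1(a) then give $\mu\gtrsim P/n^2$ and $\Lambda\le Pn/2$.

For the lower bound, apply Lemma 1(b) to the arrangement and region of Theorem 2. The limiting form is positive definite. Its largest eigenvalue is at least $Pn/4$, and its smallest is $\lesssim Pn^{-2+2/d}$. By continuity, $\kappa\gtrsim n^{3-2/d}$ for small $\tau>0$. ∎

### C.3 Proof of Theorem 4

In general position, the nonzero flats are the $F_I$ with $|I|\le d-1$, and each has weight one. If $|I|\le d-2$, every class is a singleton. If $|I|=d-1$, there is a single class.

Let $\chi\in\bigwedge^d\mathbb R^n$ have coordinates $\operatorname{sign}\det(x_{i_1},\dots,x_{i_d})$, and let $\iota_v$ denote contraction with $v$. Theorem 1 becomes
$$
Q(v)=P_{d-1}\|v\|_2^2+2\|\iota_v\chi\|_2^2 .
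$$
The standard identity
$$
\|\iota_v\chi\|_2^2+\|v\wedge\chi\|_2^2=\|v\|_2^2\|\chi\|_2^2=\binom nd\|v\|_2^2
$$
then gives
$$
Q(v)=P_{d+1}\|v\|_2^2-2\|v\wedge\chi\|_2^2 .
$$
These two formulas prove the bounds on $Q$. Lemma 1(a) yields $\kappa\le\kappa^*$.

The relation $\binom{n-1}{j-1}=\frac j{n-j}\binom{n-1}j$ implies
$$
\frac kn\le\frac{P_k}{P_{k+1}}\le\min\Big\{1,\frac k{n-k}\Big\}\le\frac{2k}n\qquad(1\le k<n).
$$
This proves the stated estimates for $\kappa^*$, and also $\kappa^*\le\frac{d+1}d\cdot\frac{nP_d}{P_{d-1}}$.

For sharpness, take $x_a\propto(1,a,\dots,a^{d-1})$ and apply Lemma 1(b) with $T^\circ=\mathbf 1$. All increasing coordinates of $\chi$ equal one.

Let $v_a=(-1)^{a-1}$. Each coordinate of $\iota_v\chi$ is then an alternating sum of $n-d+1$ ones. Four times the smallest limiting eigenvalue is therefore at most
$$
\frac{P_d}n+P_{d-1}+\frac2n\binom n{d-1}\le\frac{d+1}{d-1}P_{d-1}.
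$$
Four times the largest is at least $nP_d$. This gives the stated fraction of $\kappa^*$.

If $n$ is even and $d$ is odd, then $\langle\mathbf 1,v\rangle=0$, $\iota_v\chi=0$ and $\mathbf 1\wedge\chi=0$. The Rayleigh quotients at $v$ and $\mathbf 1$ are exactly $P_{d-1}/4$ and $(nP_d+P_{d+1})/4$. ∎

### C.4 Proof of Theorem 5

Put $h=\eta(1-\beta)$. Since $0\preceq\Pi_k\preceq I$, equation (1) implies
$$
\langle\beta\Delta_{k-2}-h\nabla_WL,\Delta_k\rangle\ge\|\Delta_k\|_F^2 .
$$
Hence
$$
\langle\nabla_WL,\Delta_k\rangle\le\frac\beta{2h}\|\Delta_{k-2}\|_F^2-\frac{1-\beta/2}h\|\Delta_k\|_F^2 .
$$
Apply $\Lambda$-smoothness and sum over the steps. The initial loss is $\frac12$, so
$$
\Big(\frac1\eta-\frac\Lambda2\Big)\sum_{j<k}\|\Delta_j\|_F^2\le\frac12 .
$$
The factor in parentheses is at least $\Lambda/6$. By Cauchy–Schwarz, $W$ moves a distance of at most $\sqrt{3k/\Lambda}$ in $k$ steps.

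The affine function $W\mapsto\langle v_{\min}y^\top,R\rangle$ starts at one and has gradient of norm $\sqrt\mu$. After $k$ steps it is therefore at least $1-\sqrt{3k/\kappa}$, and it never exceeds $\|R\|_F$. ∎

### C.5 Proof of Theorem 6

Only one factor changes in each step. The residual therefore evolves exactly as $R\leftarrow R-\eta\mathcal KR$, where $\mathcal K$ is alternately
$$
\mathcal K^AR=\sum_iD_iX\Pi(B_i)X^\top D_iR,\qquad
\mathcal K^BR=\sum_iD_iXX^\top D_iR\,\Pi(A_i^\top).
$$
We let $K$ act on residuals by left multiplication.

**Lemma 5.** Let $0<\theta\le\frac14$ and $\mu\ge3n\rho/(\gamma\theta^2)$. With probability at least $1-\xi$, the following holds for all $\eta$ and $k$. If
$$
\eta\sqrt n\sum_{j<k}\|R_j\|_F\le2\lambda\gamma\theta, \tag{6}
$$
then at step $k$,
$$
0\preceq\mathcal K^A\preceq\theta\gamma K,\qquad(1-2\theta)\gamma K\preceq\mathcal K^B\preceq(1+2\theta)\gamma K .
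$$

*Proof.* Initially $\mathcal K^A=0$. The operator $K^{-1/2}\mathcal K^BK^{-1/2}$ is initially a sum of independent positive semidefinite operators on $\mathbb R^{nc}$. Each has norm at most $n/\mu$, and the sum has mean $\gamma I$.

By the matrix Chernoff bound [17], its spectrum leaves $[(1-\theta)\gamma,(1+\theta)\gamma]$ with probability at most $2nc\,e^{-\theta^2\gamma\mu/(3n)}\le\xi$.

For any $M$, the matrix $M_\lambda=(M^\top M+\lambda I)^{-1}M^\top$ has norm at most $1/(2\sqrt\lambda)$. So step $j$ moves a factor by at most $\eta\sqrt n\|R_j\|_F/(2\sqrt\lambda)$.

The derivative of $\Pi$ in direction $E$ is $(I-\Pi)EM_\lambda$ plus its transpose. Hence $\Pi$ is $\lambda^{-1/2}$-Lipschitz in operator norm.

Under (6), each $\Pi(B_i)$ and $\Pi(A_i^\top)$ has therefore changed by at most $\theta\gamma$. The resulting changes in $\mathcal K^A$ and $\mathcal K^B$ lie between $-\theta\gamma K$ and $\theta\gamma K$. ∎

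**Part (a).** Take $\theta=\frac14$. While (6) holds, $A$-steps are nonexpansive, and $\eta\mathcal K^B$ has spectrum in $[1/(3\kappa),1]$. This gives the claimed contraction.

The contraction in turn bounds the left side of (6) by
$$
6\kappa\eta\sqrt n\|Y\|_F=\frac{4\sqrt n\|Y\|_F}{\gamma\mu}\le\frac{\lambda\gamma}2 .
$$
By induction, both statements hold at every step.

**Part (b).** Take $\theta=\epsilon/(3\sqrt\kappa)$ and put $h=\eta\gamma$. The hypothesis on $\mu$ allows us to apply Lemma 5.

The first $A$-step does nothing, because $B_i=0$. The condition $\|R_2\|_F\le1$ then forces $\eta\langle Y,\mathcal K^BY\rangle\le2$. At initialization $\mathcal K^B\succeq\gamma K/2$, and $\langle Y,KY\rangle\ge\Lambda/2$. Thus $h\le8/\Lambda$, and so $h\mu\le8/\kappa\le\frac12$.

Suppose that $t<\frac\kappa{16}\log\frac1{3\epsilon}$. Throughout the run, the left side of (6) is at most
$$
2t\eta\sqrt n\le\frac{\sqrt n}{3\epsilon\gamma\mu}\le2\lambda\gamma\theta .
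$$
So the conclusions of Lemma 5 hold at every step.

Let $\zeta_k=\langle v_{\min}y^\top,R_k\rangle$. If a symmetric operator satisfies $-\alpha K\preceq E\preceq\alpha K$, then
$$
|\langle v_{\min}y^\top,ER_k\rangle|\le\alpha\sqrt{\mu\Lambda}.
$$
Apply this to $\mathcal K^A$ and to $\mathcal K^B-\gamma K$. We obtain
$$
|\zeta_{2j+2}|\ge(1-h\mu)|\zeta_{2j}|-3h\theta\sqrt{\mu\Lambda}
=(1-h\mu)|\zeta_{2j}|-h\mu\epsilon .
$$
Since $|\zeta_0|=1/\sqrt2$ and $1-x\ge e^{-2x}$ on $[0,\frac12]$,
$$
\|R_{2t}\|_F\ge|\zeta_{2t}|\ge\frac{e^{-16t/\kappa}}{\sqrt2}-\epsilon>\Big(\frac3{\sqrt2}-1\Big)\epsilon>\epsilon .
$$
This contradicts $\|R_{2t}\|_F\le\epsilon$. ∎
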